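# ALTERNATING MINIMIZATION FOR ROBUST PRINCIPAL COMPONENT ANALYSIS WITH OVERESTIMATED RANK: A SHARP LOWER THRESHOLD ON THE NUMBER OF OUTLIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the method for robust principal component analysis (RPCA) that alternates soft thresholding with a truncated singular value decomposition and decreases the threshold. When its rank parameter exceeds the true rank, the global minimizers of the underlying model miss the true matrix. We show that the method can still recover this matrix exactly, provided that there are *enough* outliers. For randomly signed outliers of equal size in an $n\times n$ matrix, the transition from failure to success is sharp and occurs at $\log n/(\log4-1)$ outliers per row. We also prove exact recovery for symmetric errors without moments, rank parameters up to a power of $n$, and arbitrary condition numbers. With an over-relaxation computed from the iterates, the fraction of outliers may tend to one.

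**Key words.** robust principal component analysis, alternating minimization, continuation, overestimated rank, eigenvector localization.

**MSC Classifications:** 15A18, 60B20, 65K05, 90C26

**1. Introduction.** RPCA seeks a low-rank matrix that is observed through gross errors, such as the background of a video behind moving objects. The data are $D=L+E\in\mathbb R^{n\times n}$, where $L$ has rank $r$ and a fraction $\alpha$ of the entries of $E$, the outliers, are nonzero. Convex principal component pursuit recovers an incoherent $L$ from a constant fraction of randomly located outliers [5], and from any fixed fraction below one if their signs are random [10].

Nonconvex methods lower the cost by prescribing the rank. Shen, Xu and Liu [14] alternately minimize over $S$ and $Z$ in the model

$$\min_{S,Z}\ \tfrac12\|D-Z-S\|_{\rm F}^2+\mu\|S\|_1\quad\text{s.t.}\quad\operatorname{rank}(Z)\le p. \tag{1.1}$$

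They observe accurate recovery when $\mu$ decreases geometrically, and they suggest that an upper bound on $r$ can serve as $p$. Their analysis keeps $\mu$ fixed and does not address recovery.

Recovery theorems for related methods avoid surplus rank. Netrapalli et al. [13] raise the rank in stages and tolerate $\alpha=O(1/(\vartheta r))$, where $\vartheta$ is the incoherence. Wang and Wei [16] cover the iteration of [14] for $p=r$ and $\alpha=O((\kappa\vartheta r)^{-2})$, where $\kappa$ is the condition number. Both results allow adversarial errors. An overestimated rank has been handled for Gaussian measurements [8]. In RPCA, however, it turns the true factorizations into strict saddle points of the $\ell_1$ loss [11]; see also [12]. The difficulty for (1.1) is that the $p-r$ surplus directions fit the errors from the first step on, and no spectral gap controls them.

This paper has two main contributions. The first is a sharp threshold for the unmodified method. Suppose that each entry is changed by $\pm a$, with a fair sign, independently with probability $b\log n/n$. Let $p>r$ be fixed. Under the hypotheses of Theorems 4.2 and 4.6, the iterates satisfy

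$$\lim_{n\to\infty}\mathbb P(Z^k\to L)=\begin{cases}0,&0<b<b_*,\\ 1,&b>b_*,\end{cases}\qquad b_*=\frac1{\log4-1}\approx2.59. \tag{1.2}$$

Thus the method fails when the outliers are too few. In that case each surplus direction settles on one row or column and absorbs its outliers. With more outliers, the surplus directions stay spread out forever and vanish together with $\mu$.

The second contribution, Theorem 3.5, extends the positive half to general symmetric errors and to $p\le n^c$. It needs no moments and no assumption on the singular values of $L$. For bounded $p$ and incoherence, it covers the unmodified method up to $\alpha=(\log n)^{-C}$. An over-relaxed version reaches $\alpha=1-n^{-c}$.

The constant $b_*$ is known as the point where outlying eigenvalues appear in sparse random matrices [1, 15]. We show that it also governs the whole nonlinear iteration. Inequality (4.2) and the approximation by trees follow [1, 3], and the use of second neighborhoods to separate eigenvalues follows [2]. We also use the concentration theory of [4] and a leave-one-out argument, as in [6, 16]. Here that argument is applied to resolvents and not to the iterates.

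Section 2 describes the algorithm. Section 3 establishes convergence, Section 4 proves (1.2), and Section 5 concludes.

**2. The algorithm.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_1,\|\cdot\|_\infty$ for entrywise norms. Let $\mathcal P_p$ denote any best approximation of rank at most $p$. Let $\psi_\mu(t)=\max(-\mu,\min(t,\mu))$ act entrywise.

> **Algorithm 1: Alternating minimization with continuation**
>
> 1. Input $D$, $p$ and $\mu_0\ge\mu_1\ge\cdots>0$. Set $Z^{-1}=0$.
> 2. For $k=0,1,\dots$, compute
> $$S^k=D-Z^{k-1}-\psi_{\mu_k}(D-Z^{k-1}),\qquad Z^k=\mathcal P_p\big(Z^{k-1}+\omega_k\psi_{\mu_k}(D-Z^{k-1})\big).$$

The *plain* method has $\omega_k=1$, so that $Z^k=\mathcal P_p(D-S^k)$. It is the method of [14]. The *relaxed* method has $\omega_0=1$ and $\omega_k=n^2/(n^2-\|S^k\|_0)$ for $k\ge1$. Over-relaxation was used for matrix completion in [17].

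Eliminating $S$ from (1.1) gives $F_\mu(Z)=\sum_{ij}H_\mu(D_{ij}-Z_{ij})$, where $H_\mu(t)=\int_0^t\psi_\mu$ is the Huber function. A plain step does not increase $F_{\mu_k}$. Optimality cannot explain recovery, as the following elementary fact shows.

PROPOSITION 2.1. *Let $p>r$ and $E_{ij}\ne0$. Then $L$ is not a local minimizer of $\|D-Z\|_1$ subject to $\operatorname{rank}(Z)\le p$. Every global minimizer of (1.1) satisfies $\|Z-L\|_1\ge|E_{ij}|-n^2\mu/2$.*

*Proof.* The matrices $L+tE_{ij}e_ie_j^\top$, $0<t\le1$, are feasible and have smaller $\ell_1$ loss. Since $|t|-\mu/2\le H_\mu(t)/\mu\le|t|$, a global minimizer satisfies
$$\|E\|_1-\|Z-L\|_1-n^2\mu/2\le F_\mu(Z)/\mu\le\|E\|_1-|E_{ij}|.\qquad\square$$

REMARK 2.2. We do not use Theorem 3.5 of [14], which asserts that limits at fixed $\mu$ are local minimizers. That assertion needs a further hypothesis. Take $n=3$ and $p=\mu=1$, and let $D$ have diagonal entries $3$ and other entries $1/2$. Then $Z^k=(1-3^{-k-1})\mathbf 1\mathbf 1^\top$. However, $u=(1+t,1-t,1)^\top$ gives $F_1(uu^\top)-F_1(\mathbf 1\mathbf 1^\top)=t^4-t^2<0$ for small $t\ne0$.

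One parameter $\Theta\ge2$ bounds the rank, the incoherence and the speed of continuation.

ASSUMPTION 2.3. *The matrix $L$ is deterministic, with compact SVD $U\Sigma V^\top$ and $r\le p\le\Theta$. Every row of $U$ and $V$ has squared norm at most $\Theta/n$. The entries of $E$ are independent copies of a symmetric variable $s$, with $\alpha=\mathbb P(s\ne0)>0$. Finally, $\mu_0$ is deterministic and $1/\Theta\le\mu_k/\mu_{k-1}\le1$.*

This assumption is in force from now on. The later thresholds may depend on the data. Put
$$\nu(\mu)^2=n\,\mathbb E\psi_\mu(s)^2,\qquad q(\mu)=\mathbb P(|s|\le\mu),\qquad a=\min(\mu_0,\operatorname{ess\,sup}|s|),\qquad d=\nu(a)^2/a^2.$$
The number $d$ is the effective number of outliers per row. It equals $\alpha n$ for errors $\pm a$. For the relaxed method we also require
$$\alpha\le1-1/\Theta,\qquad \mathbb P\big(\big||s|-\mu_k\big|\le h\mu_k\big)\le\Theta h\quad(k\ge1,\ 0<h\le\tfrac12). \tag{2.1}$$
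The second condition holds for all thresholds if $\log|s|$ has density at most $\Theta/3$ on $\{s\neq0\}$.

**3. Convergence.** We construct a set of spread-out error matrices that the iteration cannot leave.

Put $\delta=\Theta^{-C_1}$ for a large absolute constant $C_1$, and assume $d\ge\delta^{-200}$. The notation $A\lesssim B$ means $A\le\Theta^CB$, where $C$ is absolute and independent of $C_1$. For $0<\mu\le\mu_0$ let
$$N_\mu=\psi_\mu(E)/\nu(\mu),\qquad R_\mu=\min(\mu,a)/\nu(\mu).$$
The entries of $N_\mu$ have variance $1/n$ and modulus at most $R_\mu$. Since $\nu(\mu)/\mu$ is nonincreasing, $R_\mu$ is nondecreasing, and
$$n^{-1/2}\le R_\mu\le\delta^{100},\qquad\nu(\mu_k)\ge\nu(\mu_{k-1})/\Theta.$$

For $A\in\mathbb R^{n\times n}$ let $\widehat A=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$. The halves of $x\in\mathbb R^{2n}$ are $x_\uparrow$ and $x_\downarrow$, and $x_I=P_Ix$ is its restriction to a set $I$. Let $\mathcal V$ be the range of $\widehat L$. For $N=N_\mu$ define
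$$\mathcal E(x)=x^\top(2+\delta-\widehat N)x.$$
Let $\mathcal K_\mu$ be the convex hull of the following vectors:

- *edge vectors*, which satisfy $\mathcal E(x)\le\delta$;
- *resolvent vectors* $v$ and $\widehat Nv$, where $\|v\|\le1$ and $(1-\zeta\widehat N)v\in\mathcal V$ for some $0\le\zeta\le1/(2+\delta)$.

Let $\mathcal X_\mu$ be the convex hull of the matrices $x_\uparrow y_\downarrow^\top$ with $x,y\in\mathcal K_\mu$. Let $\Xi_t$ have entries $\mathbf 1\{|E_{ij}|\le t\}-q(t)$. We call $E$ *regular* if the following hold for all $\mu,\mu'\le\mu_0$, $x\in\mathcal K_\mu$ and $x'\in\mathcal K_{\mu'}$.

- (P1) $2-\delta/2\le\sigma_{3p}(N_\mu)\le\sigma_1(N_\mu)\le2+\delta/2$.
- (P2) $\|x_I\|^2\lesssim\delta+R_\mu\sqrt{|I|}$ for every $I$.
- (P3) $|x^\top\operatorname{Diag}(\widehat\Xi_te_i)\,x'|\lesssim\delta^{1/2}$ for all $i$ and $t>0$.
- (P4) $\|\Xi_t\|\lesssim1/R_\mu$ for $t\ge\mu/2$.

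By (P1),
$$\tfrac\delta2\|x\|^2\le\mathcal E(x)\le5\|x\|^2,\qquad\mathcal E(\widehat Nx)\le9\,\mathcal E(x). \tag{3.1}$$
Hence $\mathcal K_\mu$ contains the ball of radius $\sqrt{\delta/5}$ and lies in the ball of radius $3$. We first analyze the $Z$-step, without any spectral gap.

LEMMA 3.1. *Assume (P1). Let $Z=\mathcal P_p(L+\gamma(N_\mu+\Delta))$, where $\gamma>0$ and $|x^\top\widehat\Delta y|\le\delta/100$ for all $x,y\in\mathcal K_\mu$. Then $\|Z-L\|\le5\gamma$ and $Z-L\in Cp^2\gamma\mathcal X_\mu$.*

*Proof.* Scale so that $\gamma=1$, and put $N=N_\mu$, $G=N+\Delta$ and $M=L+G$. Testing on the small ball gives $\|\Delta\|\le1/20$. Since $\sigma_{p+1}(M)\le\|G\|$, the matrix $X=Z-L$ satisfies $\|X\|\le2\|G\|\le5$.

The leading $3p$ eigenvectors of $\widehat N$ span a space that meets $\mathcal V^\perp$ in dimension at least $p$. A unit vector $x$ in this intersection has $\mathcal E(x)\le3\delta/2$, so $x^\top\widehat Mx\ge2-\delta$. Thus $\sigma_p(M)\ge2-\delta$.

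Let $w$ be a unit eigenvector of $\widehat M$ with eigenvalue $\lambda\ge2-\delta$, and put $z=\max(\lambda,2+\delta)$. Then $w=v+x$, where
$$v=(z-\widehat N)^{-1}\widehat Lw,\qquad(z-\widehat N)x=(z-\lambda)w+\widehat\Delta w.$$
Let $|\cdot|_{\mathcal K}$ be the norm with unit ball $\mathcal K_\mu$, and put $m=(\mathcal E(x)/\delta)^{1/2}$. We have $|x|_{\mathcal K}\le m$, $\|x\|\le\sqrt2m$ and $|v|_{\mathcal K}\le\|v\|\le1+\sqrt2m$. Therefore
$$\delta m^2\le x^\top(z-\widehat N)x\le2\sqrt2\,\delta m+\tfrac\delta{100}m\big(1+(1+\sqrt2)m\big),$$
which gives $m\le3$. Using (3.1), and testing $\widehat\Delta w$ on the small ball, we obtain
$$|w|_{\mathcal K}\le9,\qquad|\widehat Nw|_{\mathcal K}\le15,\qquad|\widehat\Delta w|_{\mathcal K}\le1. \tag{3.2}$$

Let $(u_j,v_j)$, $j\le p$, be the singular pairs retained in $Z$. Let $\Pi$ and $\Pi'$ project onto their left and right spans. Put $Y=L(1-\Pi')=G\Pi'-X$, so that $\|Y\|\le8$. From $Z=\Pi M=M\Pi'$ we get
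$$X=\Pi G+(1-\Pi)(G\Pi'-UU^\top Y)VV^\top.$$
This expands into $O(p^2)$ rank-one terms with bounded coefficients. The left factors are $u_j$, $Gv_j$ or columns of $U$. The right factors are $G^\top u_j$ or columns of $V$. Each factor is the appropriate half of a vector in $C\mathcal K_\mu$. This follows from (3.2) for $w=(u_j,v_j)/\sqrt2$, and from the choice $\zeta=0$ for $U$ and $V$. □

Next we bound the nonlinear part of the $S$-step. It is essential that the exponent of $\delta$ exceeds one.

LEMMA 3.2. *Let $E$ be regular, $\mu=\mu_k$, and $X\in\gamma\mathcal X_{\mu_{k-1}}$ with $\gamma\lesssim\nu(\mu_{k-1})$. Assume $\alpha\le\delta^2$ or (2.1). Then $B=\psi_\mu(E)-\psi_\mu(E-X)-q(\mu)X$ satisfies*
$$|x_\uparrow^\top By_\downarrow|\lesssim\gamma\delta^{9/8}\qquad(x,y\in\mathcal K_\mu).$$
*Moreover, the fraction $\hat q$ of entries with $|E_{ij}-X_{ij}|\le\mu$ satisfies $|\hat q-q(\mu)|\lesssim\delta^2$.*

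*Proof.* We drop the arrows. Put $R=R_{\mu_{k-1}}$. Then $\gamma/\mu\lesssim1/R$, and $\|\Xi_t\|\lesssim1/R$ for $t\ge\mu/2$. Write $X=\gamma\sum_lc_lx^l(y^l)^\top$ as a convex combination, and set
$$f_i=\Big(\sum_lc_l(x^l_i)^2\Big)^{1/2},\qquad g_j=\Big(\sum_lc_l(y^l_j)^2\Big)^{1/2}.$$
The vectors $f,g$ have norm at most $3$ and inherit (P2). Also $|B_{ij}|\le|X_{ij}|\le\gamma f_ig_j$.

For $h\in\{\delta^2,\delta^{1/4}\}$, let $T_h$ be the indicator matrix of $(1-h)\mu<|E_{ij}|\le(1+h)\mu$. Since $\psi_\mu$ is piecewise linear,
$$|B_{ij}-(\Xi_\mu)_{ij}X_{ij}|\le\gamma f_ig_j\big((T_h)_{ij}+\mathbf 1\{\gamma f_ig_j>h\mu\}\big), \tag{3.3}$$
where
$$T_h=\pi_h\mathbf 1\mathbf 1^\top+\Xi_{(1+h)\mu}-\Xi_{(1-h)\mu},\qquad0\le\pi_h\lesssim h. \tag{3.4}$$
Let $I=\{i:f_i>R^{2/3}\}$ and $J=\{j:g_j>R^{2/3}\}$. Each has at most $9R^{-4/3}$ elements. By (P2),
$$\|f_I\|,\ \|g_J\|,\ \|x_I\|,\ \|y_J\|\lesssim\delta^{1/2}. \tag{3.5}$$

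*The block $I^c\times J^c$.* Take $h=\delta^2$. The last indicator in (3.3) vanishes, because $\gamma f_ig_j\lesssim\mu R^{1/3}$. The entrywise products $x\circ f_{I^c}$ and $y\circ g_{J^c}$ have norm at most $3R^{2/3}$. Hence each term involving a matrix $\Xi_t$ contributes $\lesssim\gamma R^{1/3}$, and the term $\pi_h$ contributes $\lesssim\gamma\delta^2$.

*The rows in $I$.* Take $h=\delta^{1/4}$ and fix $i\in I$. By (P3) and (3.4),
$$\Big|\sum_j(\Xi_\mu)_{ij}X_{ij}y_j\Big|\lesssim\gamma f_i\delta^{1/2},\qquad\sum_j(T_h)_{ij}g_j^2\lesssim\delta^{1/4}.$$
The set $J_i=\{j:\gamma f_ig_j>h\mu\}$ has size at most $9(\gamma f_i/h\mu)^2\lesssim\delta^{1/2}/R^2$. So $\|g_{J_i}\|^2\lesssim\delta^{1/4}$ by (P2). The Cauchy–Schwarz inequality in (3.3) now gives $|(By)_i|\lesssim\gamma f_i\delta^{1/8}$. By (3.5), these rows contribute $\lesssim\gamma\delta^{9/8}$.

The columns in $J$ are treated in the same way. The block $I\times J$, which was counted twice, contributes $\lesssim\gamma\delta^2$ by (3.5). This proves the first claim.

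On $I^c\times J^c$ and outside the support of $T_{\delta^2}$, the conditions $|E_{ij}-X_{ij}|\le\mu$ and $|E_{ij}|\le\mu$ agree. The second claim follows from (3.4), since $(|I|+|J|)/n\lesssim R^{2/3}$ and $|\mathbf 1^\top\Xi_t\mathbf 1|/n^2\lesssim R$. □

PROPOSITION 3.3. *Let $E$ be regular, and suppose that $\|\psi_{\mu_0}(D)-L-\psi_{\mu_0}(E)\|\le\delta^2\nu(\mu_0)$. Use the plain method with $\alpha\le\delta^2$, or the relaxed method with (2.1). Then*
$$\|Z^k-L\|\le\frac{10\sqrt{\alpha n}}{1-\alpha}\,\mu_k\qquad\text{for all }k\ge0. \tag{3.6}$$

*Proof.* Put $\gamma_k=\omega_k\nu(\mu_k)$. We show by induction that $\omega_k\le2/(1-\alpha)$ and that Lemma 3.1 applies to $Z^k$ with $\gamma=\gamma_k$. This is clear for $k=0$.

For $k\ge1$, apply Lemma 3.2 to $X=Z^{k-1}-L\in Cp^2\gamma_{k-1}\mathcal X_{\mu_{k-1}}$. The matrix truncated at step $k$ equals
$$L+\gamma_k(N_{\mu_k}+\Delta),\qquad\gamma_k\Delta=(1-\omega_kq(\mu_k))X-\omega_kB.$$
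For both methods $|1-\omega_kq(\mu_k)|\lesssim\delta^2$, since either $q(\mu_k)\ge1-\delta^2$ or $\omega_k=1/\hat q$. This gives the bound on $\omega_k$. As $\gamma_{k-1}\lesssim\gamma_k$, we obtain $|x^\top\widehat\Delta y|\lesssim\delta^{9/8}$ on $\mathcal K_{\mu_k}$. This is at most $\delta/100$ when $C_1$ is large, which closes the induction. Finally, $\nu(\mu)\le\sqrt{\alpha n}\,\mu$. □

To prove regularity we use the following result [4, Section 2.3.2]. Let $Y$ be a deterministic symmetric $m\times m$ matrix plus a sum of independent centered symmetric matrices of norm at most $R$. Suppose that $\|\mathbb E(Y-\mathbb EY)^2\|=1$, and let $v^2$ be the norm of the covariance matrix of the entries. Then
$$\mathbb E\lambda_{\max}(Y)\le\lambda_{\max}(Y_{\rm free})+C\big(v^{1/2}\log^{3/4}m+R^{1/3}\log^{2/3}m+R\log m\big), \tag{3.7}$$
where $Y_{\rm free}$ is the semicircular model with the same mean and covariance.

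LEMMA 3.4. *If $\Theta\ge\log n$, then $E$ is regular with probability at least $1-n^{-2}$.*

*Proof.* We use polynomially many events, each with failure probability $n^{-C}$ for a large $C$. Logarithmic factors are absorbed in $\lesssim$.

*Step 1: discretization.* The variable $\min(|s|/\mu,1)$ is monotone in $\mu$. Partition $(0,a]$ into at most $n^2$ intervals on which its mean varies by at most $n^{-2}$. On each interval, its variation summed over all entries is $\lesssim1$ by Chernoff's inequality. Hence every $N_\mu$ is within $\delta^2$ of a grid matrix with comparable $R_\mu$. Restrict $\zeta$ to multiples of $\delta^2$.

Under (P1), $\|(1-\zeta\widehat N)^{-1}\|\le6/\delta$. The two replacements therefore move a resolvent vector by $O(\delta)$, and at most double the bound on $\mathcal E$ for an edge vector. So it suffices to treat grid values, and to prove (P1) with $\delta/4$ in place of $\delta/2$.

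Similarly, bracket the events $\{|s|\le t\}$ by $O(n)$ events $\{|s|\le t'\}$ or $\{|s|<t'\}$, with gaps of probability at most $1/n$. Each row and column has $\lesssim1$ entries in each gap. This changes (P4) by $\lesssim1$ and, given (P2), changes (P3) by $\lesssim\delta$. For the bracketing events, (P4) follows from the matrix Bernstein inequality and $n\mathbb P(|s|>\mu/2)\le4/R_\mu^2$.

*Step 2: the upper edge.* Fix $N=N_\mu$ and $R=R_\mu$. We claim that, for all $I$,
$$\widehat N+\tfrac12P_I\preceq2+\delta^3+CR\sqrt{|I|\log n}. \tag{3.8}$$
The free model of $\widehat N$ is $T+T^*$, where $T=n^{-1/2}\sum_{ij}\widehat{e_ie_j^\top}\otimes\ell_{ij}$ and the $\ell_{ij}$ are free creation operators. These are isometries with orthogonal ranges. Hence $T^*T=1$ and $T^*P_IT\preceq|I|/n$. For a unit vector $u$,
$$\tfrac12\|P_Iu\|^2\le\|P_ITu\|^2+\|u-Tu\|^2\le|I|/n+\langle u,(2-T-T^*)u\rangle.$$
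Thus (3.7), with $v^2=2/n$, gives $\mathbb E\lambda_{\max}(\widehat N+P_I/2)\le2+|I|/n+\delta^3/2$. This eigenvalue is a convex $1$-Lipschitz function of $N$. By Talagrand's inequality, a deviation $t$ has probability at most $Ce^{-ct^2/R^2}$. A union bound over $I$ proves (3.8). In particular, (P2) holds for edge vectors, and
$$2+\delta-\widehat N\succeq\tfrac12e_ie_i^\top\qquad\text{for all }i. \tag{3.9}$$

*Step 3: many singular values near the edge.* Let $m=\lceil\delta^{-2}\rceil$. By symmetry, all terms in the expansion of $\mathbb E\operatorname{tr}(NN^\top)^m$ are nonnegative. The walks around trees alone contribute at least $cn4^mm^{-3/2}$. Singular values below $2-\delta/4$ contribute at most $n4^me^{-1/(4\delta)}$. The event $\|N\|>2+\delta^3$ contributes at most $Cn^{2m+1}e^{-c\delta^6/R^2}\le1$.

Hence the expected number of singular values above $2-\delta/4$ is at least $c\delta^3n$. Replacing one row changes this number by at most one. The bounded differences inequality completes the proof of (P1).

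*Step 4: resolvent vectors.* Fix $i$ and $\zeta$. Put $g=\widehat Ne_i$ and $G=(1-\zeta\widehat N)^{-1}$. By (3.9), $G_{ii}\le6$, and so $g^\top Gg\le54$. Let $N'=\widehat N-ge_i^\top-e_ig^\top$, which is independent of $g$. For $y\in\mathcal V$, the vectors $v=Gy$ and $v'=(1-\zeta N')^{-1}y$ satisfy
$$v=v'+\zeta G\big(y_ig+(g^\top v')e_i\big). \tag{3.10}$$
Condition on $N'$, with $\|N'\|\le2+\delta/2$. Let $Q$ be an orthonormal basis of $(1-\zeta N')^{-1}\mathcal V$. Hoeffding's inequality for its $2r$ columns gives $|g^\top v'|\lesssim R\|v'\|$ for all $y$. Incoherence gives $|y_i|\lesssim R\|v'\|$. By (3.10),
$$\|v-v'\|+\|\widehat Nv-N'v'\|\lesssim(R/\delta)\|v\|. \tag{3.11}$$
Multiplying (3.10) by $g^\top$ gives $|(\widehat Nv)_i|\lesssim R\|v\|$. The same bound holds for $v_i=y_i+\zeta(\widehat Nv)_i$. So resolvent vectors have entries $\lesssim R$, which completes (P2).

*Step 5: proof of (P3).* Fix $i$. We claim that every edge or resolvent vector lies within $\delta$ of a vector $Ac$ with $\|c\|\le4$. Here $A$ belongs to a polynomial list of matrices that do not depend on the row or column of $E$ indexed by $i$. Moreover, $\|A\|\le3$ and the rows of $A$ have norm $\lesssim\delta^{1/2}$.

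For resolvent vectors, take $A=Q$ or $A=N'Q$ and use Step 4. For edge vectors, take $A=\delta^{1/2}(2+\delta-N')^{-1/2}$. Its squared row norms are at most $2\delta$, because (3.9) also holds for $N'$. By (3.1) and (3.9),
$$\|A^{-1}x\|^2=\big(\mathcal E(x)+2x_i(\widehat Nx)_i\big)/\delta\le13.$$
This proves the claim. For two such matrices, $A^\top\operatorname{Diag}(\widehat\Xi_te_i)A'$ is conditionally a sum of independent centered matrices. Their norms and their variance parameter are $\lesssim\delta$. The matrix Bernstein inequality and convexity give (P3). □

THEOREM 3.5. *There is an absolute constant $C_*$ with the following property. Let Assumption 2.3 hold with $\Theta\ge\log n$ and $d\ge\Theta^{C_*}$. Suppose that*
$$\mu_0\ge\operatorname{ess\,sup}|s|+\|L\|_\infty,\qquad\text{or}\qquad a=\mu_0\ \text{ and }\ \nu(\mu_0)\|L\|_\infty\le\Theta^{-C_*}\mu_0^2.$$
*Use the plain method with $\alpha\le\Theta^{-C_*}$, or the relaxed method with (2.1). Then (3.6) holds with probability at least $1-1/n$. In particular, $(Z^k,S^k)\to(L,E)$ whenever $\mu_k\to0$.*

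*Proof.* By Lemma 3.4, only the initial condition in Proposition 3.3 remains to be checked. In the first case, $\psi_{\mu_0}(D)-L-\psi_{\mu_0}(E)=0$.

In the second case, the entries of this matrix are at most $\|L\|_\infty\le\mu_0/2$ in modulus, and they vanish unless $|E_{ij}|>\mu_0/2$. By Chernoff's inequality, each row and column has at most $8d$ such entries. The spectral norm is therefore at most $8d\|L\|_\infty\le8\Theta^{-C_*}\nu(\mu_0)$.

Finally, $\|S^k-E\|_\infty\le\mu_k+\|Z^{k-1}-L\|$. □

A valid $\mu_0$ exists for every fixed error law when $n$ is large and $\Theta,\|L\|_\infty\le n^c$. For an unbounded law, choose it so that $d=\Theta^{C_*}$.

**4. The sharp threshold.** In this section $\Theta$ is fixed, the method is plain, and
$$\mathbb P(s=a)=\mathbb P(s=-a)=\frac d{2n},\qquad\mathbb P(s=0)=1-\frac dn,\qquad\mu_0\ge a+\|L\|_\infty. \tag{4.1}$$
Then $Z^0=\mathcal P_p(D)$, and $N_\mu=N:=E/(a\sqrt d)$ for every $\mu$. The support $\Omega$ of $E$ is a random bipartite graph on $2n$ vertices. We write "whp" for "with probability tending to one". Constants may now depend on the fixed parameters. Put
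$$\mathcal I(\beta)=\beta\log\beta-\beta+1,\qquad\Lambda(\beta)=\beta/\sqrt{\beta-1}.$$
For $\beta>1$ and polylogarithmic $d\to\infty$, a degree exceeds $\beta d$ with probability $e^{-d(\mathcal I(\beta)+o(1))}$. Note that $b_*=1/\mathcal I(2)$.

**4.1. Above the threshold.** At this sparsity (3.7) is too weak, and we use the graph instead.

LEMMA 4.1. *Let $c\log n\le d\le\log^Cn$, and fix $\beta>1$. The following hold whp.*

*(i) If $\beta>2$, the restriction of $\widehat N$ to the vertices of degree at most $\beta d$ is $\preceq\Lambda(\beta)+o(1)$.*

*(ii) If $\beta<2$ and all degrees are at most $\beta d$, then $\widehat N+\frac{2-\beta}8P_I\preceq2+o(1)$ for every $I$ with $|I|\le2d$.*

*Proof.* Fix $\tau>0$ and an integer $\ell$. Whp all degrees are $O(d)$. By [3, Theorem 2.5], the nonbacktracking matrix of $\widehat N$ has spectral radius below $1+\tau$, except with probability $Cn^{3-c\sqrt d\log(1+\tau)}$. By the Ihara–Bass formula [3, Lemma 4.1], the matrix $z^2-z\widehat N+\operatorname{Diag}(\deg-1)/d$ is then nonsingular for all $z\ge1+\tau$. It is positive definite for large $z$, and hence for all these $z$. Consequently
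$$\widehat N\preceq1+\tau+\operatorname{Diag}(\deg)/d. \tag{4.2}$$

Call a vertex *high* if its degree exceeds $(1+\tau)d$. Two first-moment estimates hold whp.

- Every set of $m\le\sqrt n$ vertices spans at most $(1+\tau)m$ edges. The failure probability is at most $\sum_m(Cd^{1+\tau}(m/n)^\tau)^m$.
- For a large constant $K$ and any fixed $M$, no connected set of at most $M$ vertices contains $K$ high vertices. The failure probability is $O(nd^Me^{-cK\tau^2d})$.

Take $I=\emptyset$ in case (i). Let $A$ consist of $I$ and the high vertices. Let $\chi$ and $\chi'$ be the cosine and sine of $\frac\pi2\min(\operatorname{dist}(\cdot,A)/\ell,1)$, viewed as diagonal matrices. The IMS localization formula [7] takes the form
$$\|\widehat N-\chi\widehat N\chi-\chi'\widehat N\chi'\|\le2\big(1-\cos\tfrac\pi{2\ell}\big)\|N\|=O(\ell^{-2}). \tag{4.3}$$
Indeed, the difference is $1-\cos\frac\pi{2\ell}$ times the part of $\widehat N$ joining consecutive distance levels up to $\ell$. By (4.2), $\chi'\widehat N\chi'\preceq(2+2\tau)\chi'^2$.

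By the second estimate above, the components of the support of $\chi$ have polylogarithmic size. By the first estimate and Hall's theorem, each of their edges can be split as $\kappa_{uv}+\kappa_{vu}=1$, with $\kappa\ge0$ and $\sum_v\kappa_{uv}\le1+\tau$. For positive numbers $\theta_u$, apply the inequality $2|y_uy_v|/\sqrt d\le y_u^2/\theta_u+\theta_uy_v^2/d$ with weight $\kappa_{uv}$. For $y=\chi x$ this gives
$$y^\top\widehat Ny\le\sum_uy_u^2\Big[\frac{1+\tau}{\theta_u}+\frac1d\sum_{v\sim u}\theta_v\Big].$$

For (i), take $\theta=d^{1/4}$ on high vertices and $\theta=(\beta-1)^{-1/2}$ elsewhere. Every vertex has fewer than $K$ high neighbors. So every relevant bracket is at most $(1+\tau)\Lambda(\beta)+o(1)$.

For (ii), put $c_0=(2-\beta)/4$. Let $I'$ consist of the vertices with at least $\sqrt d$ neighbors in $I$. Counting the edges in $I\cup I'$ gives $|I'|=O(\sqrt d)$. Take $\theta=d^{1/4}$ on $I'$ and on high vertices, $\theta=1+c_0$ on the rest of $I$, and $\theta=1$ elsewhere. Up to $2\tau+o(1)$, the brackets in these three classes are at most $2-2c_0$, $2-c_0/2$ and $2$.

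Since $\chi=1$ on $I$, both claims follow from (4.3) as $\tau\to0$ and $\ell\to\infty$. □

THEOREM 4.2. *Let Assumption 2.3 hold with fixed $\Theta$, and assume (4.1). If $\liminf d/\log n>b_*$ and $d\le n/(\log n)^{C_*}$, then whp the plain method satisfies (3.6). In particular, $(Z^k,S^k)\to(L,E)$ whenever $\mu_k\to0$.*

*Proof.* Theorem 3.5 covers $d\ge(\log n)^{C_*}$. For smaller $d$, whp all degrees are at most $\beta d$ for a fixed $\beta<2$. We verify regularity after enlarging the constant $\Theta$. Then $\delta$ is constant, and Proposition 3.3 applies for large $n$.

Property (P1) follows from Lemma 4.1(ii) and the Marchenko–Pastur law. Property (P4) is the standard $O(\sqrt d)$ bound for the centered adjacency matrix when $d\ge c\log n$ [3, 9].

Let $|I|\le2d$. Lemma 4.1(ii) gives $\|x_I\|^2\lesssim\delta$ for edge vectors. A resolvent vector is within $\delta$ of a partial sum of its Neumann series, of bounded length. This sum has entries $n^{-1/2+o(1)}$, because $\mathcal V$ is incoherent and the rows of $\widehat N$ have $\ell_1$ norm at most $2\sqrt d$. So $\|x_I\|^2\lesssim\delta$ on all of $\mathcal K_\mu$.

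This proves (P2), which is trivial for larger $I$. Taking $I$ to be the neighborhood of $i$ proves (P3), since $\alpha\to0$. □

**4.2. Below the threshold.** Now let $d/\log n\to b\in(0,b_*)$, let $p_0=p-r\ge1$, and let $\mu_k=\rho^k\mu_0$ with fixed $\rho\in(0,1)$. We first show that an error much larger than the threshold can become permanent.

LEMMA 4.3. *Suppose that all degrees are at most $K$, and that $Z^k-L$ has Frobenius norm at most $K\mu_k$ on $\Omega^c$. Then $\sum_{j>k}\|Z^j-Z^{j-1}\|\le CK\mu_k\log n$.*

*Proof.* Put $c_j=\big(\sum_{\Omega^c}H_{\mu_j}(Z^j-L)\big)^{1/2}$ and $m_j=\|Z^j-Z^{j-1}\|$. We have $\psi_\mu^2\le2H_\mu$, and $H_\mu$ increases with $\mu$. Hence
$$m_j\le2\|\psi_{\mu_j}(D-Z^{j-1})\|\le2\min\big(n\mu_j,\ K\mu_j+\sqrt2c_{j-1}\big).$$
A matrix $Y$ of rank at most $2p$ satisfies $\sum_\Omega|Y_{il}|\le2pK\|Y\|$. Since step $j$ does not increase $F_{\mu_j}$,
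$$c_j^2\le c_{j-1}^2+2pK\mu_jm_j\le(c_{j-1}+3pK\mu_j)^2.$$
Thus $c_j$ and $m_j$ are $O(K\mu_k)$ for all $j>k$. Use this bound for $O(\log n)$ steps, and use $m_j\le2n\mu_j$ afterwards. □

Let $\beta_*>2$ solve $b\,\mathcal I(\beta_*)=1$, and put $\ell=\lceil\log^2d\rceil$. Choose a small constant $\tau$, and then a much smaller constant $\eta$. A *hub* is a vertex of degree at least $(\beta_*-\eta)d$. Its *star* is the set of its edges. A quantity is *negligible* if it is $O(d^{-A})$ for every $A$.

Call the graph *good* if all degrees are at most $Cd$ and, around every hub, the ball of radius $2\ell+2$ is a tree whose other vertices have degrees in $(1\pm\tau)d$. The expected number of hubs is $n^{\eta'+o(1)}$, where $\eta'=1-b\,\mathcal I(\beta_*-\eta)$ tends to zero with $\eta$. Each ball has $n^{o(1)}$ vertices. Exploring it reveals a cycle or an atypical degree with probability at most $n^{-c\tau^2}$. So for small $\eta$ the graph is good with probability at least $1-n^{-3\eta'}$.

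On a tree, the signs of the edges can be removed by changing the signs of coordinates. We do so without further comment.

LEMMA 4.4. *Consider a tree of depth $\ell$ with root $x$, whose other internal vertices have $(1\pm2\tau)d$ children and whose leaves have depth $\ell$. Give the edges $xy$ weights $W_y/\sqrt d>0$, and the other edges weights $(1\pm\tau)/\sqrt d$. Suppose that $\beta:=\sum_yW_y^2/d\ge\beta_*-\tau$. Let $(\lambda,\phi)$ be the Perron pair, with $\|\phi\|=1$. Then:*

*(i) $\lambda=(1+O(\tau))\Lambda(\beta)$ and $\phi_x\ge c$. All other eigenvalues are at most $2+O(\tau)$.*

*(ii) $2\lambda\phi_x\phi_y=f_yW_y/\sqrt d$ for $y\sim x$, where $f_y=1-(\beta-1)^{-2}+O(\tau)$ and also $f_y=1+O(1/\beta)$.*

*(iii) At depth at least two, each entry of $\phi$ is at most $C/(\lambda\sqrt d)$ times that of its parent. The part of $\phi$ at depth at least $j\geq1$ has norm at most $C((2+O(\tau))/\lambda)^{j-1}$.*

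*Proof.* Deleting the root leaves a forest of norm at most $2+O(\tau)$. By interlacing, this bounds all eigenvalues but the first.

Let $g_y(z)$ be the diagonal resolvent entry at $y$ of the subtree rooted at $y$. For $y\sim x$, the closed walks of length $2j<\ell$ in this subtree have total weight $(1+O(\tau))^j$ times the Catalan number. Hence, uniformly for $z\ge2+c$, the functions $g_y$ and $g_y'$ agree up to factors $1+O(\tau)$ with $g(z)=(z-\sqrt{z^2-4})/2$ and $g'$. Also $zg_y(z)$ and $-z^2g_y'(z)$ are $1+O(z^{-2})$. The eigenvector equations give
$$\lambda=\frac1d\sum_yW_y^2g_y(\lambda),\qquad\phi_y=\frac{W_yg_y(\lambda)}{\sqrt d}\phi_x,\qquad\phi_x^{-2}=1-\frac1d\sum_yW_y^2g_y'(\lambda).$$
The equation $z=\beta g(z)$ has the solution $\Lambda(\beta)$, at which $g=(\beta-1)^{-1/2}$ and $g'=-1/(\beta-2)$. This gives (i), and also (ii) with $f_y=2\lambda g_y(\lambda)\phi_x^2$.

The first part of (iii) is the same parent–child relation at deeper vertices. The second follows from the Neumann series for the resolvent of the forest. □

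For a hub $x$, let $(\lambda_x,\phi^x)$ be the Perron pair of its ball of radius $\ell$, with all weights $1/\sqrt d$. Call the $p_0$ hubs with the largest $\lambda_x$ *selected*. We must rule out near ties, which could spread a singular vector over many hubs.

LEMMA 4.5. *Whp every selected hub satisfies $\lambda_x\ge\sigma_{p_0+1}(N)+d^{-3}/2$.*

*Proof.* On a good graph, the $\phi^x$ are orthonormal approximate eigenvectors of $\widehat N$. Their residuals are negligible and have disjoint supports.

Apply (4.3) with $A$ the set of hubs. By Lemma 4.4(iii), $\|(1-\chi)\phi^x\|=o(1)$. Lemmas 4.4(i) and 4.1(i) then show that $\widehat N\preceq\Lambda(\beta_*-\eta)+o(1)$ on the orthogonal complement of all the $\phi^x$. On the other hand, whp at least $p_0+1$ hubs have $\lambda_x\ge\Lambda(\beta_*)-o(1)$. This follows by using arbitrarily smaller $\tau$ and $\eta$. It therefore suffices to separate the $p_0$th and $(p_0+1)$st largest $\lambda_x$ by $d^{-3}$.

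Fix a vertex $x$. Delete $x$ and its neighbors, and let $t_x$ be the $p_0$th largest Perron value among the hubs of the remaining graph, or zero if there are too few. Condition on that graph and on the neighborhood of $x$, assuming that $x$ is a hub of degree at most $Cd$. Only the edges from this neighborhood to vertices other than $x$ remain random.

We use a chain argument of Lubell's type. Order the possible remaining edges uniformly at random, and include the first $Y$, where $Y$ is an independent binomial variable. Its mean has order $d^2$. Let $A_j$ be the event that, with $j$ edges included, the ball satisfies the hypotheses of Lemma 4.4 and $\lambda_x\in[t_x,t_x+d^{-3}]$.

On $A_j$, every neighbor $y$ has $\phi_y\ge c/\sqrt d$. If the next edge is $yz$, the test vector $\phi+\phi_ye_z/(\lambda_x\sqrt d)$ shows that $\lambda_x$ increases by at least $c/d^2$. Adding edges never decreases $\lambda_x$. Hence the $A_j$ are disjoint, and
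$$\mathbb P(\lambda_x>t_x)\ge\sum_j\mathbb P(A_j)\,\mathbb P(Y>j).$$
Comparing consecutive binomial probabilities gives $\mathbb P(Y=j)\le Cd^{-1/4}\mathbb P(Y>j)$ for $j\le(1+d^{-1/4})\mathbb EY$. Larger values have total probability at most $e^{-cd^{3/2}}$. Thus
$$\mathbb P(A_Y)\le Cd^{-1/4}\,\mathbb P(\lambda_x>t_x)+e^{-cd^{3/2}}.$$

Remove the conditioning and sum over $x$. On a good graph, $t_x$ is the $p_0$th largest value among the other hubs. So a near tie implies $A_Y$ for some $x$, while at most $p_0$ hubs have $\lambda_x>t_x$. By the Cauchy–Schwarz inequality, graphs that are not good contribute at most $n^{\eta'+o(1)}n^{-3\eta'/2}=o(1)$ to the expected number of hubs. A near tie therefore has probability $O(d^{-1/4})+o(1)$. □

THEOREM 4.6. *Let Assumption 2.3 hold with fixed $\Theta$ and $p>r$. Assume (4.1), with $d/\log n\to b\in(0,b_*)$ and $\sigma_r(L)\ge a\sqrt n$. Let $\mu_k=\rho^k\mu_0$ and $|\mu_k-a|\ge\varepsilon a$ for all $k$, where $\rho,\varepsilon\in(0,1)$ are fixed. Then whp the plain method converges to a matrix $Z^\infty$ with*
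$$\|Z^\infty-L\|\ge c\,a\sqrt d.$$

*Proof.* Let $k_0$ be the first index with $\mu_k<a$, and $k_1$ the first with $\mu_k\le ad^{-3}$. Put $m_k=\min(\mu_k,a)$. Write $Z^k=\mathcal P_p(L+A_k)$, where $A_k=E-S^k$. We prove the following by induction for $k\le k_1$.

- If $k<k_0$, then $A_k=E$.
- If $k\ge k_0$, then $A_k$ has the support and signs of $E$. Off the selected stars, its nonzero entries have modulus $m_k(1+O(d^{-3/4}))$.
- If $k\ge k_0$, the moduli on the selected stars lie in $[ca,Ca]$. Their minimum is $m_kw_k$, with $w_k\ge(1+c_1)^{k-k_0+1}$. Here $c_1>0$ is independent of $\tau$.

*The $Z$-step.* Apply Lemma 4.4 to $A_k/(m_k\sqrt d)$ on each selected ball. Let $Y_x=2m_k\sqrt d\,\lambda\,\phi_\uparrow\phi_\downarrow^\top$ be the resulting rank-one matrix.

These Perron values exceed $\sigma_{p_0+1}(A_k)/(m_k\sqrt d)$ by at least $d^{-3}/2$. For $k<k_0$ this is Lemma 4.5. For $k\ge k_0$, deleting the $p_0$ stars leaves a matrix of normalized norm at most $\|N\|+o(1)\le\Lambda(\beta_*)+o(1)$. The Perron values exceed this by a constant, because $w_k\ge1+c_1$ and $\tau$ is small.

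Let $\mathcal T(A)=UU^\top A+AVV^\top-UU^\top AVV^\top$. For $M=L+A_k$ we use the standard first-order expansion and the nesting of truncations:
$$\mathcal P_r(M)=L+\mathcal T(A_k)+O(\|A_k\|^2/\sigma_r(L)),\qquad\mathcal P_p(M)=\mathcal P_r(M)+\mathcal P_{p_0}(M-\mathcal P_r(M)).$$
By incoherence, $\mathcal T(A_k)/m_k$ has negligible entries. It also acts negligibly on the Perron vectors, whose supports have size $n^{o(1)}$. These vectors are therefore approximate eigenvectors of the dilation of $(M-\mathcal P_r(M))/m_k$, with negligible residuals. Since $\sigma_{p+1}(M)\le\sigma_{p_0+1}(A_k)$, the Davis–Kahan theorem gives
$$X^k:=Z^k-L=\sum_{x\text{ selected}}Y_x+\mathcal T(A_k)+m_kQ_k, \tag{4.4}$$
where $Q_k$ has bounded rank and negligible norm.

On its star, $Y_x$ equals $A_k$ multiplied entrywise by the factors $f_y$. Off the star, Lemma 4.4(iii) shows that its entries are $O(m_k/d)$ and its Frobenius norm is $O(m_k\sqrt d)$. Also $\|\mathcal T(A_k)\|_{\rm F}=O(m_k\sqrt d)$, since the stars contribute negligibly to it.

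*The $S$-step.* Let $\mu=\mu_{k+1}$, so that $A_{k+1}=X^k+\psi_\mu(E-X^k)$. By (4.4), this vanishes off $\Omega$. On $\Omega$, after removing signs, it is given by the map $t\mapsto t+\psi_\mu(a-t)$. The value of this map lies between $\min(a,t+\mu)$ and $\max(a,t-\mu)$.

If $\mu\ge(1+\varepsilon)a$, nothing is clipped and $A_{k+1}=E$. If $\mu\le(1-\varepsilon)a$, the entries off the stars have modulus $\mu(1+O(1/d))$. On the stars,
$$w_{k+1}\ge\min\big(a/\mu,\ 1+fw_km_k/\mu-o(1)\big),$$
where $f=\min_yf_y\ge c$, and $w_k=1$ for $k<k_0$. In particular, $w_{k_0}\ge1+c_1$.

For $k\ge k_0$ we have $m_k/\mu=1/\rho$, and each star has $\beta\ge2w_k^2$. For $w\ge1$,
$$1+w\big(1-(2w^2-1)^{-2}\big)\ge w.$$
By Lemma 4.4(ii), it follows that
$$1+fw_k/\rho-o(1)\ge\big(1+f(\rho^{-1}-1)-O(\tau)\big)w_k\ge(1+c_1)w_k.$$
Taking $1+c_1\le1/\rho$, we obtain the claimed growth of $w_k$.

Finally, a star modulus $t$ is replaced by a number between $\min(a,f_yt)$ and $\max(a,f_yt)$. We have $f_y\ge c$ and $f_y=1+O(w_k^{-2})$, and the sum of the $w_k^{-2}$ is bounded. So these moduli stay in a fixed interval $[ca,Ca]$. This completes the induction.

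*Conclusion.* At $k=k_1$, a selected star gives $\|X^k\|\ge ca\sqrt d$. The Frobenius norm of $X^k$ on $\Omega^c$ is $O(\mu_k\sqrt d)$. By Lemma 4.3 with $K=Cd$, the remaining path has length $O(d\mu_k\log n)=O(a/d)$. The theorem follows. □

Theorems 4.2 and 4.6 together prove (1.2). The error of ordinary rank-$p$ PCA is $O(a\sqrt d)$. Below the threshold, the entire iteration therefore improves its initial spectral error by at most a constant factor.

**5. Conclusions.** We have analyzed alternating minimization with continuation when only an upper bound on the rank is known.

- For randomly signed outliers of equal size, exact recovery begins at $\log n/(\log4-1)$ outliers per row. The threshold does not depend on the fixed surplus rank or on the continuation factor.
- For general symmetric errors with enough outliers, the error is at most a fixed multiple of the threshold, whatever the condition number.
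- An over-relaxation computed from $\|S^k\|_0$ extends recovery to outlier fractions tending to one.

Our results assume symmetric errors and exact truncated SVDs, and the exponent in $p\le n^c$ is small. They do not cover $b=b_*$, the range $d=o(\log n)$, or the plain method at a fixed positive outlier fraction.
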